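# Aligned versus Unaligned Data: Minimax Bounds for Discrete CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete canonical correlation analysis describes two views of count data by shared independent topics and unstructured view-specific noise. We determine, up to logarithmic factors, how far unaligned documents can reduce the number of aligned ones needed to learn the topics. We fix the number of topics and a bound on the expected document length, and assume separated topics and uniformly non-degenerate sources. For vocabulary size $M$ and $\ell_1$-accuracy $\delta$, order $M/\delta^2$ aligned pairs suffice. They remain necessary even with $Me^{c/\delta}$ unaligned documents. With unlimited unaligned data, the optimal number is $\min(M,1/\delta)/\delta^2$, up to a factor $\log^3(1/\delta)$ that disappears for gamma-like sources. The reason is a dimension-free partial identifiability theorem: whatever the noise, the law of one view is compatible with at most $\exp(O(\delta^{-1}\log^3\delta^{-1}))$ topics that are $\delta$-separated. An explicit example has $\exp(\Omega(1/\delta))$.

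## 1 Introduction

Podosinnikova, Bach and Lacoste-Julien (2016) introduced discrete canonical correlation analysis (DCCA), a semi-parametric model for pairs of count vectors, such as a text and its translation. The two views share independent non-negative sources, and each has its own noise with an unspecified distribution. They showed that the joint law of the views identifies the factor loading matrices, or topics, and estimated them by matching cross-cumulants or generalized cross-covariance matrices.

These statistics require aligned pairs, which are usually scarce, while unaligned documents are abundant. Without noise, each view would be a discrete independent component analysis (ICA) model, whose topics are identified without any alignment (Podosinnikova et al., 2015). It is therefore natural to ask how much of the alignment can be dispensed with when the noise is unstructured.

We make three contributions. We prove *two lower bounds* on the number of aligned pairs (Section 3). We prove a *partial identifiability theorem* for a single view (Section 2.3). We then use it to construct *estimators that match the lower bounds* up to logarithms (Section 4). The number of topics and the bound on the expected document length are fixed throughout, the topics are separated, and the sources are uniformly non-degenerate.

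**Lower bounds.** A change of size $\delta$ in a topic can be offset by a change in the law of the noise. We offset it exactly in order $1/\delta$ dimensions at once. We also offset it in order $M$ dimensions, with an error exponentially small in $1/\delta$. Thus an unaligned corpus of size $M\cdot\mathrm{poly}(1/\delta)$ does not improve the minimax rate at all.

**Partial identifiability.** Convolution factors of a probability law are far from unique, and one view can be compatible with a continuum of topics. We bound the metric entropy of this set by $\delta^{-1}\log^3\delta^{-1}$, up to a constant, in every dimension. For Gaussian factors, the entropy can be of order $\delta^{-2}$.

**Estimation.** A sufficiently large unaligned corpus, still linear in $M$, reduces each view to a list of candidate topics. About $\delta^{-3}$ aligned pairs then select and match them, whatever the vocabulary size. These estimators are information-theoretic, and we make no claim about their running time.

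## 2 Discrete CCA with unaligned data

### 2.1 The model

**Discrete CCA.** The views $x_1,x_2\in\mathbb N^M$ have conditionally independent coordinates, with
$$x_j\mid y_j\sim\mathrm{Poisson}(y_j),\qquad y_j=D_j\alpha+\varepsilon_j,\qquad j=1,2. \tag{1}$$
The sources $\alpha_1,\dots,\alpha_K$ and the noise vectors $\varepsilon_1,\varepsilon_2$ are non-negative and mutually independent. The coordinates of each $\varepsilon_j$ may be arbitrarily dependent. The columns of $D_1$ and $D_2$ lie in the probability simplex $\Delta_M$, and $d_k$ denotes the $k$-th column of the stacked matrix $D=[D_1;D_2]$. For a non-negative vector, we write $|y|=\mathbf 1^\top y$.

**The model class.** Fix $K\ge1$, $L\ge K+5$ and $0<\kappa\le1/12$. Let $\mathcal S$ be the set of laws of $\alpha\geq 0$ with
$$\mathbb E\alpha\le L,\qquad \operatorname{var}(e^{-\alpha})\ge\kappa .$$
Every non-deterministic integrable source belongs to $\mathcal S$ for some $L$ and $\kappa$. The subclass $\mathcal S_{\exp}$ also requires $\mathbb P(\alpha\ge t)\ge\kappa e^{-t/\kappa}$ for all $t\ge0$. It contains $\mathrm{Exp}(1)$, and it contains any given gamma law for suitable $L$ and $\kappa$. Both classes are weakly compact.

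We consider all models (1) with sources in $\mathcal S$, with $\mathbb E|y_j|\le L$, and with $\|d_k-d_l\|_1\ge\kappa$ for $k\ne l$. No rank condition is imposed. The positive constants $c,C,\delta_0$ depend only on $K,L,\kappa$ and may change from line to line.

**Data and risk.** We observe $N$ aligned pairs and $n$ unaligned documents from each view, all independent. The value $n=\infty$ means that both marginal laws are known. The loss is
$$\mathrm{err}(\widehat D,D)=\min_{\pi}\sum_k\|\widehat d_{\pi(k)}-d_k\|_1 ,$$
where $\pi$ ranges over permutations. Let $N^*(\delta,n)$ be the smallest $N$ for which some estimator has expected loss at most $\delta$ on the whole class.

For a finite measure $P$ on $\mathbb R_+^M$, put $\mathcal L_P(s)=\int e^{-s^\top y}\,dP(y)$. If $y\sim P$ and $x\mid y\sim\mathrm{Poisson}(y)$, then
$$\mathcal L_P(s)=\mathbb E\prod_l(1-s_l)^{x_l}. \tag{2}$$
Thus $\mathcal L_P$ is the generating function of the counts in the variable $z=\mathbf 1-s$.

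**Related work.** Podosinnikova et al. (2016) and Ge and Zou (2016) treat unstructured noise using aligned data. Sturma et al. (2023) identify shared components from the marginals alone, when each view is an injective linear image of finitely many independent sources with distinct, non-symmetric laws. Timilsina et al. (2024) give identifiability conditions for linear mixtures of shared and private components, with no or few aligned pairs. Tran and Li (2026) characterize when unpaired data reduce asymptotic variances in classical CCA. These results do not cover unaligned data under (1). The dependence $\sqrt{M/N}$ is familiar from single-view topic models (Ke and Wang, 2024), and non-uniqueness of convolution factors is classical (Linnik and Ostrovskii, 1977). We are not aware of earlier versions of Theorem 1(b)–(d) or Theorem 2. Borrowed techniques are credited where they are used.

### 2.2 Sample complexity

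**Theorem 1.** *For the class above, let $M\ge K+1$ and $0<\delta\le\delta_0$.*

*(a) For every $n\geq 0$, $\;N^*(\delta,n)\le CM/\delta^2$.*

*(b) If $n\le Me^{c/\delta}$, then $N^*(\delta,n)\ge cM/\delta^2$.*

*(c) For every $n\le\infty$, $\;N^*(\delta,n)\ge c\min(M,1/\delta)/\delta^2$.*

*(d) There is $A(\delta)<\infty$, independent of $M$, such that $n\ge A(\delta)M$ implies $N^*(\delta,n)\le C\delta^{-3}\log^3(1/\delta)$. If the sources are restricted to $\mathcal S_{\exp}$, the bound is $C\delta^{-3}$.*

*The lower bounds hold even if the sources are known to be $\mathrm{Exp}(1)$ and the columns of each $D_j$ have disjoint supports.*

In particular, the lower bounds hold in the full-rank setting of Podosinnikova et al. (2016). For sources in $\mathcal S_{\exp}$, the theorem gives
$$N^*(\delta,\infty)\asymp\min(M/\delta^{2},\ 1/\delta^{3}).$$
Our $A(\delta)$ comes from a compactness argument and is not explicit. By (b), any valid choice must exceed $e^{c/\delta}$.

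### 2.3 Partial identifiability from one view

For a law $P$ on $\mathbb R_+^M$, let $\mathcal D(P)$ be the set of $d\in\Delta_M$ such that $P$ is the law of $\alpha d+\varepsilon$, where $\alpha$ has a law in $\mathcal S$ and $\varepsilon\ge0$ is independent of $\alpha$. Both laws may depend on $d$. If $P$ is the law of $y_j$, then every column of $D_j$ lies in $\mathcal D(P)$, because the other sources can be absorbed into the noise. We call a set *$\delta$-separated* if its pairwise $\ell_1$-distances are at least $\delta$.

**Theorem 2.** *Let $0<\delta\le\delta_0$. For every $M$ and every law $P$ on $\mathbb R_+^M$ with $\int|y|\,dP\le L$, each $\delta$-separated subset of $\mathcal D(P)$ has at most $e^{H(\delta)}$ elements, where*
$$H(\delta)=C\delta^{-1}\log^3(1/\delta).$$
*With $\mathcal S_{\exp}$ in place of $\mathcal S$, one can take $H(\delta)=C/\delta$. Conversely, if $M\ge1/\delta$, then for some such $P$ the set $\mathcal D(P)$ contains $e^{c/\delta}$ points that are $\delta$-separated, all with $\mathrm{Exp}(1)$ sources.*

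The example is in Section 3.2. The upper bounds are proved in Appendix A.

## 3 Noise that hides a topic

In this section we prove Theorem 1(b) and (c). We first state what the noise must do, and then give two constructions.

### 3.1 A hypercube of topics

Let $0<\rho\le1/2$, and let $u$ be the uniform distribution on $2m$ words. For $\sigma\in\{\pm1\}^m$, put
$$p^\sigma=\frac{\rho}{2m}(\sigma_1,-\sigma_1,\dots,\sigma_m,-\sigma_m),\qquad d^\sigma=u+p^\sigma .$$
An $\mathrm{Exp}(1)$ source along $d^\sigma$ has Laplace transform $1/(1+s^\top d^\sigma)$. We look for noise whose transform cancels this factor.

For a function of $s$, let $\|\cdot\|_*$ be the sum of the absolute values of its Taylor coefficients in $z=\mathbf 1-s$. This norm is submultiplicative, and by (2) it equals one for the transform of a probability law.

**Lemma 3.** *Let $B$ and $Q_\sigma$ be probability laws on $\mathbb R_+^{2m}$. Let $\varphi$ be an entire function of one variable, applied coordinatewise, with $\|\varphi\|_*\le\eta\le\rho$. Assume that:*

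1. *$(1+2u^\top s)\mathcal L_B(s)$ is the transform of a law on $\mathbb R_+^{2m}$;*
2. *$Q_\sigma\ge B/4$ and $\int|y|\,dQ_\sigma\le5$;*
3. *$\mathcal L_{Q_\sigma}(s)=\mathcal L_B(s)\,\big(1+s^\top d^\sigma+\varphi(s)^\top p^\sigma\big)$.*

*If $M\ge2m+K-1$, $N\rho^2\le m/2000$ and $n\eta\le m/4$, then the minimax risk is at least $\rho/4$. For $\eta=0$, this includes $n=\infty$.*

The proof is in Appendix B. We apply the lemma with $\rho=8\delta$. The largest admissible value of $m$ is
$$m_0=\lfloor(M-K+1)/2\rfloor\ge M/(2K+2).$$

### 3.2 Exact cancellation in $1/\rho$ dimensions

Let $m\le1/\rho$. We use coordinates $(v,w)\in\mathbb R\times\mathbb R^m$, with
$$y=\frac1{2m}(v+w_1,\,v-w_1,\dots,v+w_m,\,v-w_m).$$
In these coordinates, $u$ is $(1,0)$ and $d^\sigma$ is $(1,\rho\sigma)$. Let $B$ be the law of $y$ when $(v,w)$ has density
$$f(v,w)\ \propto\ \exp\Big(-\frac v2-\frac{\|w\|_\infty}{4\rho}\Big)\,\mathbb 1\{v>\|w\|_\infty\}.$$
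Densities that are exponential in a norm play a similar role in differential privacy (Hardt and Talwar, 2010).

Under $B$, we have $y\ge0$ and $|y|=v$. The variable $\|w\|_\infty$ is gamma with shape $m$ and rate $1/2+1/(4\rho)$, and $v-\|w\|_\infty$ is exponential with mean 2. Hence $\mathbb E|y|\le4\rho m+2\le6$.

For every $(v,w)$, the function $t\mapsto e^{3t/4}f\big((v,w)+t(1,\rho\sigma)\big)$ is non-decreasing. Therefore, in the sense of distributions,
$$f+\partial_{(1,\rho\sigma)}f\ \ge\ f/4 .$$
The left side is thus a non-negative measure on the closed cone. Let $Q_\sigma$ be its image in the coordinates $y$. Integration by parts gives
$$\mathcal L_{Q_\sigma}(s)=(1+s^\top d^\sigma)\mathcal L_B(s).$$
So $Q_\sigma$ is a probability law with mean length at most 5, and conditions 2 and 3 hold with $\varphi=0$. Similarly, $f+2\partial_{(1,0)}f\ge0$ gives condition 1. Taking $m=\min(m_0,\lfloor1/\rho\rfloor)$ proves **Theorem 1(c)**.

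Moreover, every $d^\sigma$ belongs to $\mathcal D(B)$. For $m\ge8$, the Varshamov–Gilbert bound gives at least $2^{m/8}$ sign vectors at pairwise Hamming distance at least $m/8$ (Tsybakov, 2009). The corresponding topics are $\rho/4$-separated. Taking $\rho=4\delta$ and $m=\lfloor1/\rho\rfloor$ proves the converse in Theorem 2.

**Comparison with Gaussian factors.** Drop non-negativity, and take independent $v\sim\mathcal N(0,2)$ and $w\sim\mathcal N(0,2\rho^2mI)$. Their covariance dominates $(1,\rho\sigma)(1,\rho\sigma)^\top$, so every $d^\sigma$ carries a standard Gaussian factor. Now $\mathbb E\|y\|_1$ stays bounded up to $m=\rho^{-2}$. The exponent in Theorem 2 therefore depends on non-Gaussianity.

### 3.3 Approximate cancellation in all dimensions

Now let $m=m_0$. We cancel the term $s^\top p^\sigma$ by bursts of intensity on single words. The burst sizes are Chebyshev nodes, in the spirit of moment-matching lower bounds for Poisson mixtures (Wu and Yang, 2019).

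**A differentiation formula.** Let $J=\lfloor1/(528\rho)\rfloor\ge2$. For $i=1,\dots,J$, put
$$\lambda_i=\frac J{20}\sin^2\frac{\pi i}{2J},\qquad \omega_i=\frac{2(-1)^{i-1}}{\lambda_i},$$
except that $\omega_J$ is halved.

If $q$ is a polynomial of degree less than $J$, then $q\big(\frac J{20}\sin^2\frac\theta2\big)$ is a cosine polynomial of degree less than $J$. Its alternating sum over $\theta=\pi i/J$, $0\le i<2J$, vanishes. This identity reads $q(0)=\sum_i\omega_i\lambda_iq(\lambda_i)$. Hence
$$\varphi(s):=\sum_i\omega_i(1-e^{-\lambda_is})-s$$
has no Taylor terms in $s$ of degree at most $J$. Since $\sum_i|\omega_i|\lambda_i\le2J$, $\lambda_i\le J/20$ and $\|s\|_*=2$, we get
$$\|\varphi\|_*\le40\sum_{j>J}\frac{(J/10)^j}{j!}\le40\sum_{j>J}(e/10)^j\le15e^{-J}=:\eta .$$
The inequalities $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$ show that $W=\sum_i|\omega_i|$ lies between $8J$ and $66J$. In particular, $\rho W\le1/8$.

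**The noise.** Let $\Pi$ be the law of $\lambda_ie_l$, where $i$ has probability $|\omega_i|/W$ and $l$ is an independent uniform word. Its mean length is at most $1/4$. Let
$$G=\sum_{j\ge0}2^{-j-1}\Pi^{*j},$$
and let $B$ be the convolution of $G$ with the law of $2\alpha u$, where $\alpha\sim\mathrm{Exp}(1)$. Then $(1+2u^\top s)\mathcal L_B=\mathcal L_G$, which is condition 1. Also $\Pi*G\le2G$, so $\Pi*B\le2B$.

Let the signed measure $\nu_\sigma$ put mass $-p^\sigma_l\omega_i$ at $\lambda_ie_l$. Its total variation measure is $\rho W\Pi$. Because the coordinates of $p^\sigma$ sum to zero, its transform is $(s+\varphi(s))^\top p^\sigma$. Define
$$Q_\sigma=\tfrac12(B+G)+\nu_\sigma*B .$$
Condition 3 holds by construction, so $Q_\sigma$ has total mass one. Moreover,
$$Q_\sigma\ge(\tfrac12-2\rho W)B\ge B/4 .$$
At $s=t\mathbf 1$, condition 3 reads $\mathcal L_{Q_\sigma}=(1+t)\mathcal L_B$. The mean length of $Q_\sigma$ is therefore at most $5/4$, and condition 2 holds.

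Finally, $J\ge1/(4224\delta)-1$. For small $c$ and $\delta_0$, we thus have $\eta\le\rho$, and $n\le Me^{c/\delta}$ implies $n\eta\le m_0/4$. Lemma 3 proves **Theorem 1(b)**.

## 4 Minimum distance estimation

In this section we prove Theorem 1(a) and (d). For $s=[s_1;s_2]\in[0,1]^{2M}$, let $\Lambda(s)$ be the joint Laplace transform of $(y_1,y_2)$. By Jensen's inequality, $\Lambda\ge e^{-2L}$. Put
$$\Phi(s)=\log\Lambda(s_1,s_2)-\log\Lambda(s_1,0)-\log\Lambda(0,s_2).$$
With $\psi_k(h)=\log\mathbb Ee^{-h\alpha_k}$ and $d_k=[d_{1k};d_{2k}]$, independence gives
$$\Phi(s)=\sum_k\Big[\psi_k(d_k^\top s)-\psi_k(d_{1k}^\top s_1)-\psi_k(d_{2k}^\top s_2)\Big]. \tag{3}$$
The noise has disappeared. Up to diagonal scalings, the mixed Hessian of $\Phi$ is the generalized cross-covariance matrix of Podosinnikova et al. (2016) at the processing point $t=\log(\mathbf 1-s)$.

We use two lemmas, proved in Appendix C.

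**Lemma 4.** *Any two models in the class satisfy $\mathrm{err}(D,D')\le C\sup_{s\in[0,1]^{2M}}|\Phi(s)-\Phi'(s)|$.*

For a function $g$ on $[0,1]^M$, let $\mathcal D_\eta(g)$ be the union of the sets $\mathcal D(P)$ over all $P$ with $\int|y|\,dP\le L$ and $\sup_{[0,1]^M}|\mathcal L_P-g|\le\eta$.

**Lemma 5.** *For $\delta\le\delta_0$ there is $\eta(\delta)>0$, independent of $M$ and $g$, such that every $\delta$-separated subset of $\mathcal D_{\eta(\delta)}(g)$ has at most $e^{H(\delta)}$ elements. This holds for both source classes, with the respective $H$ of Theorem 2.*

**Aligned data only.** Let $\widehat\Lambda(s)$ be the average of $\prod_l(1-s_l)^{x_l}$ over the aligned pairs. These functions of $x$ take values in $[0,1]$ and decrease in each $s_l$. A grid of mesh $h$ therefore gives at most $(1+1/h)^{2M}$ brackets, each of $L_1$-width at most $2Lh$ and hence of $L_2$-width at most $\sqrt{2Lh}$.

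The bracketing maximal inequality bounds the expected uniform deviation by a constant times $N^{-1/2}\int_0^1\sqrt{1+\log N_{[\,]}(r)}\,dr$, where $N_{[\,]}(r)$ is the $L_2$ bracketing number (van der Vaart, 1998, Corollary 19.35). Thus
$$\mathbb E\sup_s|\widehat\Lambda(s)-\Lambda(s)|\le C\sqrt{M/N}. \tag{4}$$
Choose a model in the class whose transform minimizes the uniform distance to $\widehat\Lambda$, to within $N^{-1/2}$. Since the logarithm is Lipschitz on $[e^{-2L},1]$, Lemma 4 bounds its risk by $C\sqrt{M/N}$. This proves **Theorem 1(a)**.

**Candidate lists from unaligned data.** Let $g_j$ be the empirical version of (2), computed from the unaligned documents of view $j$. Put $\mathcal A_j=\mathcal D_{\eta(\delta)}(g_j)$ and $A(\delta)=C/(\delta\,\eta(\delta))^2$. Suppose $n\ge A(\delta)M$. By the one-view version of (4) and Markov's inequality, with probability at least $1-\delta$ all columns of $D_j$ lie in $\mathcal A_j$, for both $j$. The complementary event contributes at most $4K\delta$ to the risk.

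We now condition on unaligned data for which this inclusion holds. By Lemma 5, each $\mathcal A_j$ has a $\delta$-net of at most $e^{H(\delta)}$ points.

**Selection with aligned data.** We use a finite family of tests, as in Yatracos (1985). Fix a list of $2K$ net points from each view, and map $s$ to its $4K$ inner products with these points. Cover $[0,1]^{4K}$ by cubes of side $\delta$, and choose one preimage for each cube that has one. Let $\mathcal T$ contain the chosen points $s$ for all lists, together with $(s_1,0)$ and $(0,s_2)$. Then $\log|\mathcal T|\le CH(\delta)$.

Consider two models whose columns lie in $\mathcal A_1$ and $\mathcal A_2$. For every $s$, some chosen point reproduces all its inner products with their $4K$ columns to within $2\delta$. Each $\psi_k$ is $L$-Lipschitz on $[0,\infty)$, so (3) and Lemma 4 give
$$\mathrm{err}(D,D')\le C\Big(\delta+\max_{s\in\mathcal T}|\Lambda(s)-\Lambda'(s)|\Big).$$
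Among these models, choose one whose transform minimizes the maximal distance to $\widehat\Lambda$ on $\mathcal T$, to within $\delta$. Hoeffding's inequality and a union bound show that the risk is at most
$$C\big(\delta+\sqrt{H(\delta)/N}\big).$$
Taking $N=\lceil H(\delta)/\delta^2\rceil$ and rescaling $\delta$ by a constant proves **Theorem 1(d)**.

## Conclusion

In discrete CCA with a fixed number of separated, non-degenerate topics and bounded expected document length, unaligned data can remove the vocabulary size from the aligned sample complexity. They cannot reduce it below order $\min(M,1/\delta)/\delta^2$, and they bring no gain in rate until $n/M$ is exponential in $1/\delta$. We leave open the true growth of $A(\delta)$, whether the logarithms in Theorem 2 are needed, and whether efficient algorithms attain these bounds.

## Appendix

- Appendix A proves the upper bounds in Theorem 2.
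- Appendix B proves Lemma 3.
- Appendix C proves Lemmas 4 and 5.

### A Partial identifiability

Let $\mathcal F\subset\mathcal D(P)$ be $\delta$-separated, with $R$ elements.

#### A.1 Sources in $\mathcal S_{\exp}$

The cones $\{y\ne0:\|y/|y|-d\|_1<\delta/2\}$, for $d\in\mathcal F$, are disjoint. If $y=\alpha d+\varepsilon$, then $\|y-|y|d\|_1\le2|\varepsilon|$. So $y$ lies in the cone of $d$ whenever $|\varepsilon|\le2L$ and $\alpha\ge9L/\delta$. This event has probability at least $\frac\kappa2e^{-9L/(\kappa\delta)}$. Hence $\log R\le C/\delta$.

This argument fails for light-tailed sources, for instance bounded ones. For general sources we use zeros of Laplace transforms.

#### A.2 A zero near the origin

The next lemma is a quantitative Marcinkiewicz theorem. Its proof adapts the reflection argument of Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021).

**Lemma 6.** *Let $T\ge2$, $0\le\alpha\le T$, $\mathbb E\alpha\le L$ and $\operatorname{var}\alpha\ge\kappa/2$. Then $\mathbb Ee^{-z\alpha}$ has a complex zero with $|z|\le C\log T$.*

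*Proof.* Put $b_0=28(L+11)/\kappa$ and $X=(4b_0/\pi)\log(8\pi T)\ge2b_0$. Suppose there is no zero in $|z|\le4X$. On this disc, $\psi(z)=\log\mathbb Ee^{-z\alpha}$ is analytic, $\psi(0)=0$ and $\operatorname{Re}\psi\le4XT$. The Borel–Carathéodory inequality gives $|\psi'|\le8T$ on $|z|\le2X$.

Write $z=a+\mathrm it$, $U=\operatorname{Re}\psi$ and $V=\operatorname{Im}\psi'=-\partial_tU$. For $0<b\le b_0$, consider the harmonic function
$$h(a,t)=U(a,t)-U(a,2b-t)+16Tb\,\cos\frac{\pi t}{2b}\;\frac{\cosh(\pi a/2b)}{\cosh(\pi X/2b)}$$
on the rectangle $|a|\le X$, $0\le t\le b$. On the boundary:

- for $t=b$, it vanishes;
- for $t=0$, it is non-negative because $|\mathbb Ee^{-z\alpha}|\le\mathbb Ee^{-a\alpha}$;
- for $a=\pm X$, it is non-negative because $|\psi'|\le8T$ and $\cos(\pi t/2b)\ge1-t/b$.

By the minimum principle, $h\ge0$, and so $\partial_th(a,b)\le0$. For $|a|\le X/2$, this gives
$$V(a,b)\ge-8\pi Te^{-\pi X/(4b_0)}=-1 .$$

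The harmonic function $V$ is odd in $t$. Differentiating its Poisson integral on $|z|\le b_0$ gives, for real $|a|\le b_0/2$,
$$\psi''(a)=\int_0^\pi k_a(\theta)V(b_0e^{\mathrm i\theta})\,d\theta,\qquad k_a(\theta)=\frac{2b_0(b_0^2-a^2)\sin\theta}{\pi|b_0e^{\mathrm i\theta}-a|^4}.$$
Here $k_0/7\le k_a\le16k_0$ and $\int_0^\pi k_0=4/(\pi b_0)$. Since $V+1\ge0$ on the half circle,
$$\psi''(a)\ge\frac{\psi''(0)}7-\frac{21}{b_0}\ge\frac\kappa{14}-\frac{21}{b_0}.$$
Integrating gives $\psi'(b_0/2)-\psi'(0)\ge L+1/2$. This contradicts $\psi'(b_0/2)\le0$ and $\psi'(0)\ge-L$. ∎

#### A.3 General sources

Let $r=C\log T\ge1$ be the radius from Lemma 6, where
$$\tau=180L,\qquad T=800\tau/\delta .$$
In this subsection, $k=\lceil9rT\rceil$ and $\gamma=\delta^2/(1600k)$.

A *configuration* consists of points $d_1,\dots,d_k\in\mathcal F$, vectors $\theta_1,\dots,\theta_k\in\mathbb R^M$ and a Borel set $E\subset\mathbb R^M$ such that:

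- $\theta_i^\top d_j=\mathbb 1\{i=j\}$ and $\|\theta_i\|_\infty\le4/\delta$;
- $E$ is invariant under translation by the span of $d_1,\dots,d_k$;
- $P(E\cap\{|y|\le T\})\ge1/2$.

Its *tail mass* is $\beta=P(E\cap\{|y|>T\})$.

Restricting $P$ to $E$ preserves all $k$ factorizations. If $\beta$ were tiny, the restricted measure would be almost bounded, and its transform would have too many approximate zeros. On the other hand, a large family $\mathcal F$ always contains a configuration with tiny $\beta$. The precise statements are as follows.

**(F1)** Every configuration has $\beta\ge\exp(-Ck\log T)$.

**(F2)** Let $q\ge4$ be an integer and $Z=k(9/\delta)^k$. If $R\ge10Z(40q/\gamma+2)^q$, then some configuration has $\beta\le10\cdot2^{-q}$.

Take $q$ to be a sufficiently large constant multiple of $k\log T$. The two bounds on $\beta$ are then incompatible, so the hypothesis of (F2) fails. Hence
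$$\log R\le Cq\log T\le CT\log^3T,$$
which is the bound in Theorem 2.

*Proof of (F1).* For each $j$, represent $y\sim P$ as $\alpha_jd_j+\varepsilon_j$. Conditioned on $\alpha_j\le T$, the source has mean at most $L$. Since $a\mapsto e^{-a}$ is 1-Lipschitz on $\mathbb R_+$, its conditional variance is at least $\kappa-L/T\ge\kappa/2$. Lemma 6 gives $z_j$ with $|z_j|\le r$ and
$$\mathbb E\big[\mathbb 1\{\alpha_j\le T\}e^{-z_j\alpha_j}\big]=0. \tag{5}$$

Put $\omega=\delta/(8k^2T)$. Choose $t_j\in[0,2k\omega]$ successively so that the points $w_j=z_j-\mathrm it_j$ are at least $\omega$ apart. This is possible because each earlier point excludes an interval of length at most $2\omega$. Then $|w_j|\le2r$. The vector $\theta=\sum_jt_j\theta_j$ satisfies $\theta^\top d_j=t_j$ and $\|\theta\|_\infty\le1/T$. Define the entire function
$$g(z)=\mathbb E\big[\mathbb 1_E(y)\,\mathbb 1\{|y|\le T\}\,e^{-z|y|-\mathrm i\theta^\top y}\big].$$
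It satisfies $|g(z)|\le e^{T|z|}$ and $\operatorname{Re}g(0)\ge\frac12\cos1>\frac14$.

At $z=w_j$, replace the event $\{|y|\le T\}$ by the larger event $\{\alpha_j\le T,\ |\varepsilon_j|\le T\}$. Since $\mathbb 1_E(y)=\mathbb 1_E(\varepsilon_j)$, the resulting expectation factorizes, and it vanishes by (5). The two events differ only where $T<|y|\le2T$. Therefore
$$|g(w_j)|\le\beta e^{2rT}.$$

Lagrange interpolation with Hermite's remainder formula gives
$$g(0)=\sum_jg(w_j)\prod_{l\ne j}\frac{w_l}{w_l-w_j}+\frac1{2\pi\mathrm i}\oint_{|z|=8r}\frac{g(z)}z\prod_l\frac{w_l}{w_l-z}\,dz .$$
The last term has modulus at most $e^{8rT}3^{-k}\le1/8$. Thus
$$1/8\le k\beta e^{2rT}(2r/\omega)^k.$$
Since $\log(2r/\omega)\le C\log T$, this proves (F1). ∎

*Proof of (F2).* We use a Cauchy sketch (Indyk, 2006). Let $\Gamma\in\mathbb R^{q\times M}$ have independent standard Cauchy entries. For fixed $v\neq 0$, the coordinates of $\Gamma v$ are independent Cauchy variables with scale $\|v\|_1$. Each has modulus above $t$ with probability at most $\|v\|_1/t$, and modulus at most $t$ with probability at most $t/\|v\|_1$. Call a vector in $\mathbb R^q$ *$t$-small* if at most $q/4$ of its coordinates exceed $t$ in modulus.

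*Step 1: choosing a sketch and a center.* Draw $d$ uniformly from $\mathcal F$, independently of $\Gamma$ and of $y\sim P$. We show that, with positive probability, $(\Gamma,d)$ has the following three properties.

(i) With $P$-probability at least $1/2$, we have $|y|\le\tau$ and $\Gamma(y-|y|d)$ is $\tau$-small.

(ii) More than $Z$ points $d'\in\mathcal F$ satisfy $\|\Gamma(d'-d)\|_\infty\le\gamma$.

(iii) The cone $\mathcal C_d=\{y\in\mathbb R_+^M\setminus\{0\}:\ \Gamma(y/|y|-d)\text{ is }(\delta/200)\text{-small}\}$ has $P(\mathcal C_d)\le10\cdot2^{-q}$.

For (i), note that $\|y-|y|d\|_1\le2|y|$. Over $(\Gamma,d,y)$, the event in (i) fails with probability at most $L/\tau+8L/\tau=1/20$. By Markov's inequality, (i) fails with probability at most $1/10$.

For (ii), we have $\|\Gamma d\|_\infty\le20q$ except with probability $1/20$. Cover this cube by at most $(40q/\gamma+2)^q$ cells of side $\gamma$. The cells that contain the images of at most $Z$ points of $\mathcal F$ account for at most $R/10$ points. So (ii) fails with probability at most $3/20$.

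For (iii), suppose $\mathcal C_d$ meets $\mathcal C_{d'}$ with $d\neq d'$. Then at least $q/2$ coordinates of $\Gamma(d-d')$ have modulus at most $\delta/100$. For fixed $d,d'$, this has probability at most $2^q100^{-q/2}=5^{-q}$. As $R\ge5^q$,
$$\mathbb E_{\Gamma,y}\Big(\frac1R\sum_{d\in\mathcal F}\mathbb 1\{y\in\mathcal C_d\}\Big)^2\le\frac1R+5^{-q}\le4^{-q}.$$
By Cauchy–Schwarz, $\mathbb E_{\Gamma,d}P(\mathcal C_d)\le2^{-q}$. So (iii) fails with probability at most $1/10$.

Fix $(\Gamma,d)$ with all three properties.

*Step 2: choosing the directions.* By the volume bound, a subspace of dimension less than $k$ is within $\ell_1$-distance $\delta/4$ of at most $(9/\delta)^k$ points of $\mathcal F$. Indeed, their nearest points in the subspace are $\delta/2$-separated and have norm at most 2.

Draw $d_1,\dots,d_k$ independently and uniformly from the points in (ii). By a union bound, with positive probability each is farther than $\delta/4$ from the span of the others. Fix such a choice. The Hahn–Banach theorem gives the required vectors $\theta_j$.

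*Step 3: making the sketch vanish on the directions.* Define the linear map
$$\Gamma'y=\Gamma\big(y-(\mathbf 1^\top y)d\big)-\sum_j(\theta_j^\top y)\,\Gamma(d_j-d),$$
and let $E=\{y:\Gamma'y\text{ is }2\tau\text{-small}\}$. Since $\Gamma'd_j=0$ for all $j$, the set $E$ has the required invariance. For $y\ge0$,
$$\|\Gamma'y-\Gamma(y-|y|d)\|_\infty\le k\,\frac4\delta\,\gamma\,|y|=\frac{\delta|y|}{400}.$$
The event in (i) is therefore contained in $E\cap\{|y|\le T\}$, so we have a configuration. If $y\in E$ and $|y|>T$, then $2\tau+\delta|y|/400\le\delta|y|/200$, and hence $y\in\mathcal C_d$. Property (iii) now bounds $\beta$. ∎

### B Proof of Lemma 3

**The models.** All sources are $\mathrm{Exp}(1)$. In view 1, the first topic is $d^\sigma$ and the noise has law $Q_\sigma$ on the same $2m$ words. Each other topic occupies one further word of its own. In view 2, each topic occupies its own word, and there is no noise. These models belong to the class, and the law of view 2 does not depend on $\sigma$.

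Let $\sigma$ and $\sigma'$ differ in one coordinate, so that $\|d^\sigma-d^{\sigma'}\|_1=2\rho/m$. We bound the total variation distance between the two laws of the data.

**Unaligned documents.** Put $F_\sigma(s)=1/(1+s^\top d^\sigma)$. On the first $2m$ words, view 1 has generating function
$$\mathcal L_B+\mathcal L_BF_\sigma\,\varphi^\top p^\sigma .$$
The identity $F_\sigma-F_{\sigma'}=F_\sigma F_{\sigma'}\,s^\top(d^{\sigma'}-d^\sigma)$ gives $\|F_\sigma-F_{\sigma'}\|_*\le4\rho/m$. The two count laws therefore differ in $\ell_1$ by at most $(2\rho+4\rho^2)\eta/m\le2\eta/m$. The unaligned data contribute at most $n\eta/m\le1/4$ to the total variation distance. If $\eta=0$, the marginals coincide.

**Aligned pairs.** Let $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. An aligned pair is a function of three independent objects:

- the first source, together with its $\mathrm{Poisson}(\alpha_1d^\sigma)$ counts in view 1;
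- the noise counts;
- additional randomness whose law does not depend on $\sigma$.

The first object contributes at most $\sum_l\big(\sqrt{d_l^\sigma}-\sqrt{d_l^{\sigma'}}\big)^2\le2\rho^2/m$ to $\mathsf H^2$.

For the second, let $\mu$ and $q_\sigma$ be the count laws associated with $B$ and $Q_\sigma$. Condition 2 gives $q_\sigma\ge\mu/4$. Condition 1 says that $(3-2u^\top z)\mathcal L_B$ has non-negative coefficients in $z$, so
$$\mu(x-e_l)\le3m\,\mu(x)\quad\text{for all }x,l.$$
By condition 3, $q_\sigma-q_{\sigma'}=a+b$, where, for the two affected words $l,l'$,
$$a(x)=\pm\frac\rho m\big(\mu(x-e_l)-\mu(x-e_{l'})\big),\qquad\|b\|_1\le\frac{2\rho\eta}m .$$
Thus $\sum_xa(x)^2/\mu(x)\le6\rho^2/m$, with $0/0=0$.

Where $|a|\ge|b|$, we have $(\sqrt{q_\sigma}-\sqrt{q_{\sigma'}})^2\le16a^2/\mu$. Elsewhere, this square is at most $2|b|$. Since $\eta\le\rho$, the noise contributes at most $100\rho^2/m$. By subadditivity of $\mathsf H^2$ and data processing, the aligned samples have total variation distance at most $\sqrt{102N\rho^2/m}\le1/4$.

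**Conclusion.** Neighboring hypotheses are at total variation distance at most $1/2$. As in Assouad's lemma (Tsybakov, 2009), under a uniform $\sigma$ every estimator errs on each coordinate with probability at least $1/4$.

The loss satisfies the triangle inequality, and $\mathrm{err}(D^\sigma,D^{\sigma''})$ is $2\rho/m$ times the Hamming distance between any $\sigma$ and $\sigma''$. Rounding $\widehat D$ to the nearest hypothesis therefore shows that its average risk is at least $(\rho/m)(m/4)=\rho/4$. ∎

### C Stability

#### C.1 Proof of Lemma 4

We use a quantitative form of the classical finite-difference method (Kagan et al., 1973). Put $r=2K+1$.

**A derivative bounded away from zero.** For a source in $\mathcal S$, the function $\psi(h)=\log\mathbb Ee^{-h\alpha}$ is analytic on $(0,\infty)$ and satisfies $-Lh\le\psi(h)\le0$. If $\psi^{(r)}$ vanished on $[1/2,1]$, then $\psi$ would be a polynomial, hence linear, and $\alpha$ would be deterministic.

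Every derivative of $\psi$ is jointly continuous in the source law and in $h\in[1/2,2]$. By compactness of $\mathcal S$, we have $\max_{[1/2,1]}|\psi^{(r)}|\ge2c$ and $\max_{[1/2,2]}|\psi^{(r+1)}|\le C$, uniformly over $\mathcal S$. So there is a constant $t\in(0,1/(8r)]$ such that, for each source, some $h\in[1/2,1]$ satisfies
$$|\psi^{(r)}|\ge c\quad\text{on }[h,h+4rt]. \tag{6}$$

**Isolating one column.** Fix $k$, and let $e=\min_l\|d_k-d_l'\|_1$. For each of the other $2K-1$ columns $w$ of $D$ and $D'$, put
$$\xi=\operatorname{sign}(d_k-w),\qquad v=\xi-\tfrac12(\xi^\top w)\mathbf 1 .$$
Since stacked columns sum to 2, we have $v^\top w=0$, $v^\top d_k=\|d_k-w\|_1$ and $\|v\|_\infty\le2$. One of these distances equals $e$. By separation, all the others are at least $\kappa/2$. Adding $[\mathbf 1;0]$ and $[0;\mathbf 1]$ gives $r$ vectors $v_1,\dots,v_r$.

Apply the mixed difference with steps $tv_1,\dots,tv_r$ to $\Phi-\Phi'$ at $s=(h/2)\mathbf 1$, where $h$ is given by (6) for $\psi_k$. All evaluation points lie in $[0,1]^{2M}$. By (3), every term is annihilated except $\psi_k(d_k^\top s)$. The mean value theorem and (6) give
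$$2^r\sup|\Phi-\Phi'|\ \ge\ c\,t^r\prod_iv_i^\top d_k\ \ge\ c\,t^r(\kappa/2)^{2K-2}e .$$

Thus every column of $D$ is within $C\sup|\Phi-\Phi'|$ of a column of $D'$. If this quantity is below $\kappa/2$, the assignment is a bijection and the lemma follows. Otherwise, the lemma follows from $\mathrm{err}\le4K$. ∎

#### C.2 Proof of Lemma 5

Let $R=\lfloor e^{H(\delta)}\rfloor+1$, and suppose the lemma is false. Then, for a sequence $\eta\to0$, there are $\delta$-separated points $d_i\in\mathcal D(P_i)$, $i=1,\dots,R$, such that the transforms $\mathcal L_{P_i}$ are pairwise within $2\eta$ on the unit cube. The dimension may vary along the sequence.

Group the words according to which of the differences $d_i-d_j$ are non-negative on them, and sum the coordinates within each group. This linear map preserves all distances $\|d_i-d_j\|_1$, the length $|y|$ and the factorizations. It also preserves closeness of the transforms, as one sees by taking $s$ constant on each group. After padding with zeros, we may assume that the dimension is $2^{R^2}$ throughout.

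The mean bounds make all source and noise laws tight. Pass to a subsequence along which these laws and the points $d_i$ converge. The limiting sources remain in their class, and the mean bounds persist by Fatou's lemma. The $R$ limiting laws $P_i$ have the same Laplace transform on the unit cube, so they equal a single law $P$. Then $\mathcal D(P)$ contains $R>e^{H(\delta)}$ points that are $\delta$-separated, contradicting Theorem 2. ∎
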